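# Playing Repeated Network Interdiction Games with Bounded Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much a defender must remember in a repeated network interdiction game against an adaptive attacker. With $n$ checkpoints and $k$ resources there are $N=\binom nk$ allocations, and there may be exponentially many paths. The standard algorithms that compete with the exact best allocation keep a number for every allocation or every path. We give an algorithm, CPA, that reaches average regret $\epsilon$ on every network with $\tilde O(n/\epsilon^2)$ bits of private memory and polynomial time per round, where $\tilde O$ hides powers of $\log(N/\epsilon)$. It knows neither the paths nor the inspection probabilities. With any memory size $M$ above this threshold, it needs $\tilde O((N+N^2/M)/\epsilon^4)$ rounds.

We also prove two lower bounds under semi-bandit feedback. For fixed $k\ge3$ and sufficiently small $\epsilon\ge n^{-(k-2)/4}$, $\Omega(n/\epsilon^2)$ bits are necessary however long the game lasts. For fixed $k$, small fixed $\epsilon$ and $M\le N$, $\Omega(N^2/M)$ rounds are necessary. The algorithm extends to adversarial bandits with binary rewards, where its memory is nearly linear in the VC dimension of the reward class.

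## 1 Introduction

In network interdiction, a defender operates a few checkpoints on a graph while an attacker routes a flow through it [Jain *et al.*, 2011]. Guo *et al.* [2017] introduced the repeated version, in which the defender sees only what her checkpoints seize and the attacker reacts to her past choices. They identified three difficulties: the size of the game, the limited feedback, and the attacker's adaptivity. Their algorithm SBGA uses the fact that the defender's utility is linear in the path flows, and it stores one estimate per path. Exp3 and Geometric Hedge work with one weight per allocation. When the attacker may use any path and the budget is large, both tables have exponential size.

We ask whether such a table is necessary. There is good reason to expect so. Even with full information, learning $N$ unstructured actions against an adaptive adversary takes about $\sqrt N$ bits [Peng and Rubinstein, 2023]. We show below that with bandit feedback it takes $\Omega(N)$ bits, and that this remains true for monotone submodular utilities at average regret of order $1/k$.

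Network interdiction turns out to be different. We prove three results.

- **Polynomial memory suffices** (Theorem 1). On any network with $m$ paths, $\tilde O(\min\{n,\log (m+1)\}/\epsilon^2)$ bits give average regret $\epsilon$ against every adaptive attacker, over a sufficiently long horizon. No optimization oracle is used.
- **This amount is optimal** (Theorem 2). For fixed $k\ge3$ and $n\le M\le c\,n^{k/2}$, the best long-run average regret that $M$ bits can guarantee on all networks is $\tilde\Theta(\sqrt{n/M})$.
- **Saving memory costs rounds** (Theorems 1 and 3). For fixed $k$, small fixed $\epsilon$, and $M$ between the threshold and $N$, the worst-case learning time is $\tilde\Theta(N^2/M)$. With unlimited memory, $\tilde O(N)$ rounds suffice.

The obstacle is that an attacker can punish each promising allocation as soon as the defender reveals an interest in it. CPA therefore evaluates most of its stored allocations covertly and plays only an independent sample of them. Linearity in the flow gives every long attack a short approximate description. As a result, the attacker cannot defeat the played sample without also defeating most of the allocations it represents.

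CPA needs a number of rounds exponential in $k$, so it does not replace SBGA when a short path list is known. Our bounds on the number of rounds do not match in $\epsilon$, and the constants in our lower bounds decay exponentially in $k$.

## 2 Related Work

SBGA [Guo *et al.*, 2017], Exp3 [Auer *et al.*, 2002] and Geometric Hedge [Bartlett *et al.*, 2008] compete with the exact best allocation using the tables described above. Compact algorithms are known for additive utilities [Bacchiocchi *et al.*, 2026]. They are also known for submodular utilities when the benchmark is reduced by the factor $1-1/e$ [Streeter and Golovin, 2008; Nikolaou and Terzi, 2026]. Interdiction utilities are not additive, and we keep the exact benchmark.

Another line of work studies memory in prediction with expert advice [Srinivas *et al.*, 2022; Peng and Zhang, 2023]. The closest result is due to Peng and Rubinstein [2023]. With full information, polylogarithmic memory suffices against an oblivious adversary, while roughly $\sqrt N$ bits are necessary and sufficient against an adaptive one. Brukhim *et al.* [2026] obtain sublinear bandit regret with polylogarithmic memory for rewards fixed in advance. To our knowledge, no earlier result gives memory polynomial in the network size when the feedback is limited, the attacker is adaptive and the benchmark is exact.

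We borrow several ideas.

- Pools on multiple time scales come from Peng and Zhang [2023] and Peng and Rubinstein [2023]. The latter also use an adversary that punishes revealed experts.
- Our weights follow the sleeping experts method [Blum and Mansour, 2007].
- Our summaries use sparse approximation of mixed strategies [Althöfer, 1994; Lipton and Young, 1994].
- The sampling argument is an $\epsilon$-net argument [Haussler and Welzl, 1987], made adaptive as in Ben-Eliezer and Yogev [2020].
- Theorem 3 adapts the hide-and-seek argument of Shamir [2014].

## 3 Repeated *Network Interdiction Game (NIG)* with Bounded Memory

We use the model of Guo *et al.* [2017]. A capacitated graph has a set $\mathcal P$ of $m$ source-sink paths, which may be all such paths. Checkpoint $i\in[n]$, when operated, seizes a fraction $\tau_i$ of the flow reaching it. In round $t$ the defender chooses an allocation $S^t\subseteq[n]$ of size $k$. Simultaneously, the attacker chooses a feasible path flow $\mathbf f^t$ of total amount at most 1. The defender's utility is

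$$U_d(S,\mathbf f)=\sum_{p\in\mathcal P}f_p\Big(1-\prod_{i\in S\cap p}(1-\tau_i)\Big).$$

**Semi-Bandit Feedback:** The defender observes the amount seized at each operated checkpoint. These amounts sum to her utility.

**Memory:** An *$M$-bit policy*, $M\ge1$, carries a state in $\{0,1\}^M$ between rounds. It chooses $S^t$ using the state, the round number and fresh random bits. It then computes its next state from these and the feedback. Our lower bounds allow unlimited computation and full knowledge of the network.

**Regret:** The attacker knows the policy, sees all past play, and may randomize. He cannot read the defender's state or her fresh random bits. The regret is

$$R_T=\mathbb E\Big[\max_S\sum_{t=1}^TU_d(S,\mathbf f^t)-\sum_{t=1}^TU_d(S^t,\mathbf f^t)\Big].$$

## 4 From Path Flows to Short Summaries

The algorithm uses only the following property of the game.

**Definition 1.** *A $b$-bit game consists of a set $\mathcal A$ of $N\ge2$ actions and a set $\mathcal W\subseteq[0,1]^{\mathcal A}$ with $|\mathcal W|\le2^b$. In round $t$, an adaptive adversary chooses a utility vector $u^t$ in the convex hull of $\mathcal W$. The learner plays $a^t$ and observes a bit $y^t$ with conditional mean $u^t(a^t)$.*

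**Proposition 1.** *A repeated NIG can be played as a $b$-bit game with $N=\binom nk$ and $b=\min\{n,\log_2(m+1)\}$.*

*Proof.* For $Q\subseteq[n]$, let $w_Q(S)=1-\prod_{i\in S\cap Q}(1-\tau_i)$. The vector $U_d(\cdot,\mathbf f)$ is a convex combination of $w_\emptyset=0$ and the vectors $w_Q$ for which $Q$ is the checkpoint set of a path. There are at most $\min\{2^n,m+1\}$ such vectors. The defender obtains $y^t$ by tossing a coin whose bias is her observed utility. □

Given reference actions $g^t$, define the *advantage* of action $a$ on an interval $I$ of rounds by

$$D_I(a)=\sum_{t\in I}\big(u^t(a)-u^t(g^t)\big).$$

Let $E$ be an interval of $L$ rounds. A *summary* of length $K$ is a list $\sigma$ of $K$ triples $(t_i,w_i,g_i)\in E\times\mathcal W\times\mathcal A$. It defines the estimate

$$D^\sigma_I(a)=\frac LK\sum_{i:\,t_i\in I}\big(w_i(a)-w_i(g_i)\big).$$

**Proposition 2.** *Suppose $2NL^2e^{-K\xi^2/2}<1$. For every sequence $(u^t,g^t)_{t\in E}$, some summary $\sigma$ of length $K$ satisfies $|D_I(a)-D_I^\sigma(a)|\le\xi L$ for all actions $a$ and all intervals $I\subseteq E$.*

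*Proof.* Draw the triples independently. Choose $t_i$ uniformly from $E$, draw $w_i$ from a distribution on $\mathcal W$ with mean $u^{t_i}$, and set $g_i=g^{t_i}$. Then $D_I^\sigma(a)/L$ is an average of $K$ independent variables in $[-1,1]$ with mean $D_I(a)/L$. Hoeffding's inequality and a union bound over at most $NL^2$ pairs $(a,I)$ give the claim. □

Summaries appear only in the analysis. The algorithm never computes one and does not know $\mathcal W$.

## 5 CPA

*Covert Promotion against an Adaptive adversary (CPA)* takes an accuracy $\epsilon$, with $1/\epsilon\ge2$ an integer, and an integer sample size $h\ge1$. For a sufficiently large absolute constant $C_0$, set

$$\Lambda=\lceil C_0\ln(N/\epsilon)\rceil,\qquad \alpha=\frac\epsilon\Lambda,\qquad \rho=\frac\epsilon N,\qquad \eta=\frac\alpha{16},\qquad q=\min\Big\{1,\frac hN\Big\},$$

$$J=\Big\lceil\log_2\frac{\Lambda}{q\epsilon}\Big\rceil,\qquad \theta_j=2^j\,\frac{400\Lambda}{\alpha},\qquad L_j=\frac{\theta_j}{\alpha\rho}\qquad(0\le j\le J).$$

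The numbers $\theta_j$ and $L_j$ are integers. CPA restarts after every *phase* of $T_0=L_J$ rounds. For each $j$, a phase is divided into consecutive *level-$j$ epochs* of $L_j$ rounds, so the epochs form a binary tree.

**Exploration and Scores:** In each round CPA selects a recommended action $g^t$. With probability $\epsilon$ it sets $\chi^t=1$ and plays a uniformly random action. Otherwise it sets $\chi^t=0$ and plays $g^t$. Define

$$r^t(a)=\chi^ty^t\big(\mathbf 1[a^t=a]-\mathbf 1[a^t=g^t]\big),\qquad Z_I(a)=\sum_{t\in I}r^t(a).$$

Thus $r^t(a)\in\{-1,0,1\}$. Conditionally on the past, on $u^t$ and on $g^t$,

$$\mathbb E[r^t(a)]=\rho\big(u^t(a)-u^t(g^t)\big),\qquad \mathbb E[r^t(a)^2]\le2\rho.\tag{1}$$

Exploration is uniform, so it does not reveal which scores are being stored.

**Records and Promotion:** A *record* holds an action, a fixed *rank*, a current *level*, a score and an age. It is *covert* while its level is below its rank, and *active* once the two are equal. A covert record moves up one level when its action has outscored the recommendations by enough. Only active records influence play.

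```
Algorithm 1: CPA (one phase)
1  for t = 1, ..., T0 do
2      if round t begins a level-0 epoch then
3          independently for each action a and rank j in {0,...,J},
           with probability q create a record with level, score and age 0
4      draw an active record with probability proportional to
       exp(η·score − 2η²ρ·age), and let g^t be its action
       (use a fixed action if no record is active)
5      draw χ^t, play a^t, and observe y^t
6      for every record, add r^t(its action) to its score and 1 to its age
7      for every covert record of level j with score ≥ θ_j,
       set its level to j+1 and reset its score and age to 0
8      for every j such that round t ends a level-j epoch,
       delete all records of level j
```

If the number of records would exceed $2h(J+1)^2$, CPA *aborts* and plays a fixed action for the rest of the phase. Line 3 is implemented by sampling the geometric gaps between selected actions, so it does not enumerate $\mathcal A$.

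## 6 Theoretical Analysis

Our main result bounds the memory and the regret of CPA. Its proof is in Appendix A.

**Theorem 1.** *There is an absolute constant $C$ with the following property. Let $\epsilon\in(0,1/2]$, $\lambda=\ln(N/\epsilon)$ and*

$$M\ge C(b+\lambda)\lambda^6/\epsilon^2.$$

*CPA can be tuned, knowing only $N$, $M$ and $\epsilon$, to use at most $M$ bits and $\mathrm{poly}(M)$ time per round, and to achieve $R_T\le\epsilon T$ in every $b$-bit game whenever*

$$T\ge C\lambda^7\,(N+N^2/M)/\epsilon^4.$$

In a repeated NIG we have $b\le n$ and $\lambda\le k\ln n+\ln(1/\epsilon)$. An allocation can be decoded from its index in time polynomial in $n$. Hence the memory and the time per round can both be polynomial in $n$ and $1/\epsilon$, for every budget and every number of paths.

## 7 Lower Bounds

We first give a general attack, which keeps a hidden set of actions profitable and disables each one temporarily after it is played.

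**Lemma 1.** *Let $\mathcal C$ be a set of $d$ actions and let $\beta>0$. Suppose that for every $P\subseteq\mathcal C$ there is a randomized one-round attack $\mathcal D_P$ such that, for every action $a$ of the game:*

*(i) the expected utility of $a$ is $u_0+\beta\,\mathbf 1[a\in P]$, where $u_0$ is a constant;*

*(ii) the distribution of the feedback to $a$ depends on $P$ only through whether $a\in P$.*

*If $d\ge1000M$ and $T\ge d$, then every $M$-bit policy has $R_T\ge\beta T/4$ against some adaptive attacker.*

*Proof.* The attacker draws $P$ once, including each action of $\mathcal C$ independently with probability $1/8$. He divides time into windows of $L=\lfloor d/16\rfloor$ rounds. In each round he uses $\mathcal D_{P'}$, where $P'$ consists of the actions of $P$ not yet played in the current window. After the last complete window he uses $\mathcal D_\emptyset$.

Fix a window, and let $X$ be the number of distinct actions of $P$ played in it. Start the policy at the beginning of this window from a fixed state $s$. When it first plays an action of $\mathcal C$, condition (ii) implies that this action lies in $P$ with conditional probability $1/8$. Hence $\mathbb E[2^X]\le(9/8)^L$.

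Let $H(s,P)$ be the expectation of $X$ for starting state $s$ and hidden set $P$. By Jensen's inequality,

$$2^{\mathbb E\max_sH(s,P)}\le\sum_s\mathbb E\,2^{H(s,P)}\le2^M(9/8)^L.$$

In the actual game the starting state may depend on $P$ in any way, but still

$$\mathbb EX\le\mathbb E\max_sH(s,P)\le M+0.17L\le0.19L.$$

The policy earns $u_0L+\beta\,\mathbb EX$ in the window. Compare it with one action $a^*$, drawn uniformly from $P$ for the whole game and chosen arbitrarily if $P$ is empty. If $|P|\ge L$, then $a^*$ belongs to $P'$ for at least $L(1-X/|P|)\ge L-X$ rounds on average. Chebyshev's inequality gives $\Pr[|P|<L]\le32/d\le0.04$. The expected regret in the window is therefore at least

$$\beta\,(0.96L-2\,\mathbb EX)\ge\beta L/2.$$

Complete windows cover at least $T/2$ rounds. □

**The Chain Network:** Both network lower bounds use $n$ segments in series. Segment $i$ consists of two parallel edges of capacity 1. One of them carries checkpoint $i$, with $\tau_i=\tau\in(0,1]$. A path is a vector $x\in\{\pm1\}^n$, where $x_i=1$ means that it avoids checkpoint $i$. Write $x_A=\prod_{i\in A}x_i$.

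For a family $P$ of allocations, call a distribution on paths *$(P,\delta)$-planted* if

$$\mathbb E[x_A]=-\delta\,\mathbf 1[A\in P]\qquad\text{for all }1\le|A|\le k.\tag{2}$$

Suppose the attacker sends one unit along a path drawn from such a distribution. The feedback to $S$ is a function of $(x_i)_{i\in S}$, whose distribution is determined by (2). The surviving flow is $\prod_{i\in S}(1-\tau/2+\tau x_i/2)$. Expanding this product shows that conditions (i) and (ii) hold with $\beta=(\tau/2)^k\delta$.

**Lemma 2.** *Let $k\ge3$, let $\ell$ be a prime with $3\ell^2\le n$, and let $\Delta$ be an integer with $1\le\Delta\le\binom\ell{k-2}$. There is a family $\mathcal C$ of $\ell^2\Delta$ allocations such that every $P\subseteq\mathcal C$ has a $(P,\delta)$-planted distribution with $\delta=3^{-k}/\sqrt\Delta$.*

*Proof.* Assign two checkpoints $v',v''$ to every point $v\in\mathbb F_\ell^2$, and one checkpoint to every non-vertical line. Let $\mathcal L_v$ be the set of $\ell$ such lines through $v$. Distinct points share at most one line. For each $v$, choose $\Delta$ subsets $B\subseteq\mathcal L_v$ of size $k-2$, and put the allocations $\{v',v''\}\cup B$ into $\mathcal C$.

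Fix $P$ and $v$. We claim that some function $\phi_v:\{\pm1\}^{\mathcal L_v}\to[-1,1]$ has Fourier coefficients

$$\hat\phi_v(B)=z_B:=-\delta\,\mathbf 1[\{v',v''\}\cup B\in P]\qquad\text{for all }|B|\le k-2.$$

The attainable coefficient vectors form a compact convex set. If $z$ were outside it, separation would give a polynomial $\psi$ of degree at most $k-2$ with

$$\sum_B\hat\psi(B)z_B>\max_{|\phi|\le1}\mathbb E[\phi\psi]=\|\psi\|_1.$$

Bonami's inequality states that $\|\psi\|_4\le3^{\deg(\psi)/2}\|\psi\|_2$ under the uniform measure [O'Donnell, 2014, Chapter 9]. Together with Hölder's inequality $\|\psi\|_2^2\le\|\psi\|_1^{2/3}\|\psi\|_4^{4/3}$, it gives $\|\psi\|_2\le3^k\|\psi\|_1$. By Cauchy–Schwarz, the left side above is at most $\delta\sqrt\Delta\,\|\psi\|_2\le\|\psi\|_1$. This contradiction proves the claim.

Draw all coordinates other than the $x_{v''}$ independently and uniformly. Given these, draw the $x_{v''}$ independently with means $x_{v'}\phi_v$, where $\phi_v$ is evaluated on the line coordinates.

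To verify (2), let $1\le|A|\le k$. Averaging over the $x_{v'}$ and the unassigned coordinates shows that $\mathbb E[x_A]=0$ unless $A$ consists of pairs $\{v',v''\}$, for $v$ in some set $Q$, together with a set $B$ of lines. In that case

$$\mathbb E[x_A]=\mathbb E\Big[x_B\prod_{v\in Q}\phi_v\Big],\qquad |B|\le k-2j,\quad j=|Q|.$$

For $j=0$ this is 0, and for $j=1$ it is $z_B$, as required.

Suppose $j\ge2$. Every monomial of $\phi_v$ has at least $k-2$ variables, and at most $j-1$ of them occur in the other factors. Hence every monomial of $\prod_{v\in Q}\phi_v$ has at least $j(k-1-j)$ variables. Since

$$j(k-1-j)-(k-2j)=(j-1)(k-j)>0,$$

none of these monomials equals $x_B$, and the expectation is 0. □

**Theorem 2.** *Fix $k\ge3$ and $\tau\in(0,1]$. There is $c=c(k,\tau)>0$ such that, on the chain network, for all $M\le c\,n^{k/2}$ and $T\ge N$, every $M$-bit policy has*

$$R_T\ge c\,T\min\{1,\sqrt{n/M}\}$$

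*against some adaptive attacker.*

*Proof.* For small $c$, the condition $1\le M\le cn^{k/2}$ forces $n\ge12k^2$. By Bertrand's postulate there is a prime $\ell$ with $n/12\le\ell^2\le n/3$. Set $\Delta=\lceil1000M/\ell^2\rceil$. For small $c$,

$$\ell^2\binom\ell{k-2}\ge\frac{(n/12)^{k/2}}{k^k}\ge1000M,$$

so Lemma 2 applies. It gives $d=\ell^2\Delta$ allocations, with $1000M\le d\le N$. Lemma 1 then yields $R_T\ge(\tau/6)^kT/(4\sqrt\Delta)$, and $\Delta\le1+12000M/n$. □

Thus average regret $\epsilon$ requires $\Omega(n/\epsilon^2)$ bits whenever $n^{-(k-2)/4}\le\epsilon<c$. We next show that the factor $N^2/M$ in Theorem 1 is also necessary.

**Theorem 3.** *On the chain network with $N=\binom nk\ge64$, for all $T\ge N$, every $M$-bit policy has*

$$R_T\ge\frac1{48}\Big(\frac\tau2\Big)^k\min\Big\{T,\;N\sqrt{T/M}\Big\}$$

*against some adaptive attacker.*

*Proof.* Set $\delta=\min\{1/2,\,N/(12\sqrt{MT})\}$ and $\beta=(\tau/2)^k\delta$. Use windows of $L=\lfloor N/8\rfloor\ge N/9$ rounds. There are $W\le9T/N$ complete windows.

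In *scenario 0*, every path is uniform. In *scenario $S$*, for an allocation $S$, the attacker starts each complete window by drawing paths with density $1-\delta x_S$ relative to the uniform distribution. This distribution is $(\{S\},\delta)$-planted. After $S$ has been played, he uses uniform paths for the rest of the window. He also uses uniform paths in the leftover rounds.

We may let the defender see the coordinates of the path at all operated checkpoints. A window can then be simulated as follows. For each allocation $A$, draw an independent vector $Y_A\in\{\pm1\}^A$, to be shown when $A$ is first played. Later plays show fresh uniform vectors. Let $\zeta_A$ be the product of the entries of $Y_A$. All the $Y_A$ are uniform, except that in scenario $S$ the vector $Y_S$ has density $1-\delta\zeta_S$.

Fix a window and its starting state. Let $s'$ be its final state, with distributions $\nu_0$ and $\nu_S$ in the respective scenarios. Put $\mu_S(s')=\mathbb E_0[\zeta_S\mid s']$. Then $\nu_S/\nu_0=1-\delta\mu_S$ and $\mathbb E_0\mu_S=0$. The inequality $-\ln(1-z)\le z+z^2$ for $|z|\le1/2$, followed by Pinsker's inequality, gives

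$$\mathrm{KL}(\nu_0\|\nu_S)\le\delta^2\,\mathbb E_0[\mu_S^2]\le2\delta^2I_0(\zeta_S;s').$$

The $\zeta_S$ are independent in scenario 0, so the mutual informations $I_0(\zeta_S;s')$ sum to at most $M\ln2$.

In every scenario, the states at window boundaries form a Markov chain. By the chain rule, the divergence between the whole chains, averaged over $S$, is at most $2W\delta^2M/N\le1/8$. By Pinsker's and Jensen's inequalities, their average total variation distance is at most $1/4$.

Whether $S$ is played in a window does not depend on $Y_S$. Given the starting state, this event therefore has the same probability in scenarios 0 and $S$. At most $L$ allocations are played in a window. For a uniformly random $S$, it follows that $S$ is played in any given window of scenario $S$ with probability at most $L/N+1/4\le3/8$.

If $S$ is not played, it earns the bonus $\beta$ in all $L$ rounds. The defender earns the bonus at most once per window. The expected regret per window is thus at least $\beta(5L/8-3/8)\ge\beta L/2$. Summing gives $R_T\ge\beta T/4$, which implies the theorem. □

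The same tools apply outside networks.

**Corollary 1.** *The following hold for bandit feedback and adaptive adversaries.*

*(a) With $N$ actions and arbitrary binary rewards, $M\le N/1000$ and $T\ge N$ imply worst-case regret at least $T/4$.*

*(b) With $k$-subsets as actions and arbitrary monotone submodular utilities in $[0,1]$, $M\le\binom nk/1000$ and $T\ge\binom nk$ imply worst-case regret at least $T/(8k)$.*

*(c) Let the rewards come from $\mathcal W\subseteq\{0,1\}^{\mathcal A}$ of VC dimension $d\ge1$. For average regret $1/5$ over all sufficiently long horizons, $O(d\log^7N)$ bits suffice on every subset of the actions, and more than $d/1000$ bits are necessary on some subset.*

*Proof.* For (a), apply Lemma 1 with reward vectors $\mathbf 1_P$.

For (b), let $u(S)=\min\{1,|S|/k\}$, except that $k$-sets outside $P$ have value $1-1/(2k)$. Marginal gains are nonnegative, and a marginal gain at a larger set never exceeds one at a smaller set. So $u$ is monotone submodular, and Lemma 1 applies with $\beta=1/(2k)$.

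For (c), Sauer's lemma [1972] gives $|\mathcal W|\le(N+1)^d$, so Theorem 1 yields the upper bound. For the lower bound, restrict the actions to a shattered set and apply (a). □

Part (b) shows that submodularity alone cannot give Theorem 1. The linear dependence on the flow, observed by Guo *et al.* [2017], is what makes small memory possible.

## 8 Conclusions

A defender with polynomial private memory can reach any inverse-polynomial average regret against an adaptive attacker on any network, given enough rounds. For fixed $k\ge3$, in the ranges stated above, we determined up to logarithmic factors both the memory she needs and her learning time at small constant regret. The dependence of the learning time on $\epsilon$ remains between $\epsilon^{-2}$ and $\epsilon^{-4}$. It is also open whether the exponential dependence on $k$ in the constants of the lower bounds can be removed.

## A Proof of Theorem 1

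Use the parameters of Section 5, put $K=128\Lambda/\alpha^2$, and assume

$$h\ge4K(b+\Lambda).$$

The definitions give $T_0\le800\Lambda^4N/(q\epsilon^4)$ and $q\ge1/N$. For large $C_0$ we therefore have

$$e^\Lambda\ge6T_0^4,\qquad J+1\le\Lambda,\qquad (J+1)2^{J+1}N\le T_0.$$

We analyze one phase of the *ideal* algorithm, which never aborts. "Time $t$" means the end of round $t$.

**Candidates:** For every action $a$ and every level-0 epoch, introduce a *candidate* for $a$. It *arrives* in that epoch just before the epoch's first round. Suppose a candidate for $a$ arrives at time $t$ in a level-$j$ epoch $E$, with $j<J$. It is *promoted* at the first later time $t'\in E$ with $Z_{(t,t']}(a)\ge\theta_j$, if there is one. It then arrives at time $t'$ in the parent epoch of $E$. Candidates are defined whether or not the algorithm stores them.

A candidate is *$j$-marked* if line 3 creates a record of rank $j$ for it. This record follows the candidate and becomes active when the candidate arrives at level $j$. Until then, the mark has no effect on play. This gives the following property.

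**Deferred Marks:** Fix $i\le j$. The ideal process has the same distribution if the $j$-mark of each candidate is drawn only when that candidate arrives at level $i$. We order simultaneous arrivals by a fixed rule. Consequently, if we select level-$i$ arrivals according to their actions and arrival times, each successive selected arrival is $j$-marked with conditional probability $q$.

We show that, with probability at least $1-\epsilon$, the following five statements all hold.

**(3)** For every action $a$ and every interval $I$ inside a level-$j$ epoch, $|Z_I(a)-\rho D_I(a)|\le\theta_j/8$.

**(4)** The score of an active record of level $j$ never exceeds $\theta_j/4$.

**(5)** Fewer than $N/2$ candidates are promoted from any epoch.

**(6)** There are never more than $2h(J+1)^2$ records.

**(7)** For every action $a$, at most $\Lambda/q$ candidates for $a$ arrive at level $J$ before the first $J$-marked one, or in total if none is marked.

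*Proof of (3).* By (1), $Z_I(a)-\rho D_I(a)$ is a sum of martingale differences bounded by 2. Their total conditional variance is at most $V=2\rho L_j=2\theta_j/\alpha$. Freedman's inequality [1975] bounds the probability of a deviation larger than $z$ by $2\exp(-z^2/(2V+4z/3))$. For $z=\theta_j/8$ this is at most

$$2e^{-\alpha\theta_j/320}\le2e^{-\Lambda}.$$

There are at most $N(J+1)T_0^2\le T_0^3$ triples $(a,j,I)$. So (3) fails with probability at most $2T_0^3e^{-\Lambda}$. □

*Proof of (4).* Let $\omega_c$ be the weight of active record $c$ in line 4, and let $a_c$ be its action. Since $g^t$ is drawn proportionally to these weights, (1) gives $\sum_c\omega_c\,\mathbb E[r^t(a_c)]=0$, conditionally on the past and on $u^t$. Using $e^z\le1+z+z^2$ for $|z|\le1$,

$$\mathbb E\sum_c\omega_c\,e^{\eta r^t(a_c)-2\eta^2\rho}\le e^{-2\eta^2\rho}(1+2\eta^2\rho)\sum_c\omega_c\le\sum_c\omega_c.$$

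Deletions reduce the total weight, and each activation adds 1. There are at most $(J+1)2^JN\le T_0$ activations, so the expected total weight after any execution of line 6 is at most $T_0$.

By Markov's inequality, except with probability $T_0^2e^{-\Lambda}$, every weight is always at most $e^\Lambda$. An active record of level $j$ has age at most $L_j$, so its score is then at most

$$\Lambda/\eta+2\eta\rho L_j\le\theta_j/8+\theta_j/8.\qquad\square$$

*Proof of (5).* Fix a level-$j$ epoch $E$ with $j<J$, and a summary $\sigma$ of length $K$ for $E$. Call an arrival in $E$, with action $a$ and time $t$, *$\sigma$-promising* if

$$\rho D^\sigma_{(t,t']}(a)>\theta_j/2\quad\text{for some later }t'\in E.$$

For fixed $\sigma$, this depends only on $a$ and $t$. By deferred marks, the probability that at least $N/2$ arrivals are $\sigma$-promising and none of them is $j$-marked is at most $(1-q)^{N/2}\le e^{-h/2}$.

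The number of summaries is at most $(L_j2^bN)^K\le e^{K(b+\Lambda)}$, and there are at most $T_0$ epochs. Hence, except with probability $T_0e^{-\Lambda}$, this event occurs for no epoch and no summary.

Assume this, together with (3) and (4). Apply Proposition 2 with $\xi=\alpha/8$ to the sequence that actually occurred in $E$. Its hypothesis holds because $K\xi^2/2=\Lambda$. The resulting summary satisfies

$$|Z_I(a)-\rho D_I^\sigma(a)|\le\theta_j/4\qquad\text{for all }a\text{ and all intervals }I\subseteq E.$$

A promoted candidate reaches score $\theta_j$, so it is $\sigma$-promising. A $j$-marked arrival has an active record until $E$ ends, so by (4) it is not $\sigma$-promising. There are therefore fewer than $N/2$ promising arrivals, which proves (5). □

*Proof of (6).* A level-0 epoch has $N$ arrivals. By (5), every other epoch has fewer than $N$. Fix a level-$i$ epoch and a rank $j\ge i$. By deferred marks, the number of $j$-marked candidates among its first $N$ arrivals is dominated by a binomial variable of mean $qN\le h$. This number exceeds $2h$ with probability at most $e^{-h/3}\le e^{-\Lambda}$.

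A union bound over epochs and ranks costs at most $T_0e^{-\Lambda}$. Every stored record of level $i$ and rank $j$ corresponds to a $j$-marked arrival in the current level-$i$ epoch. Summing over $i$ and $j$ gives (6). □

*Proof of (7).* By deferred marks, the probability that $\lceil\Lambda/q\rceil$ candidates for $a$ arrive at level $J$ before any marked one is at most $e^{-\Lambda}$. A union bound over actions costs $Ne^{-\Lambda}$. □

The total failure probability is at most $6T_0^3e^{-\Lambda}\le1/T_0\le\epsilon$. Assume from now on that (3)–(7) hold.

**From Promotions to Regret:** Fix an action $a$ and put $z=2\rho L_0$. For a level-$j$ epoch $E=(t_0,t_0+L_j]$, let $\mathrm{in}(t)$ count the candidates for $a$ that have arrived in $E$ by time $t$. Let $\mathrm{out}(t)$ count those promoted from $E$ by time $t$. We claim that for $j<J$ and $t_0\le t\le t_0+L_j$,

$$Z_{(t_0,t]}(a)\le(j+1)\theta_j+z\cdot\mathrm{out}(t).\tag{8}$$

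For $j=0$, the left side is below $\theta_0$ if the single candidate for $a$ has not been promoted. Otherwise (3) bounds it by $\rho L_0+\theta_0/8\le z$.

For $1\le j\le J$, adding (8) over the two children of $E$ gives

$$Z_{(t_0,t]}(a)\le j\theta_j+z\cdot\mathrm{in}(t).\tag{9}$$

Suppose $j<J$. If every arrival up to time $t$ has been promoted by time $t$, then (9) implies (8). Otherwise, let $t_1$ be the earliest arrival time of a candidate not promoted by time $t$. Then $\mathrm{in}(t_1-1)\le\mathrm{out}(t)$ and $Z_{(t_1,t]}(a)\le\theta_j-1$. Apply (9) at time $t_1-1$ and use $r^{t_1}(a)\le1$. This proves (8) and completes the induction.

Now apply (9) to the whole phase. Let $t_1$ be the arrival time at level $J$ of the first $J$-marked candidate for $a$, or infinity if there is none. Before time $t_1$, statement (7) gives $\mathrm{in}(t)\le\Lambda/q$. From time $t_1$ on, statement (4) gives $Z_{(t_1,t]}(a)\le\theta_J/4$. Hence for every $t\le T_0$,

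$$Z_{(0,t]}(a)\le J\theta_J+z\Lambda/q+1+\theta_J/4.$$

Using (3), dividing by $\rho$, and recalling that $2^J\ge\Lambda/(q\epsilon)$, we obtain

$$D_{(0,t]}(a)\le(J+1)\alpha T_0+2L_0\Lambda/q\le3\epsilon T_0.$$

This holds simultaneously for all $a$ and $t$.

**Completing the Proof:** By (6), CPA agrees with the ideal algorithm on the event just analyzed. The failure event and the exploration rounds each add at most $\epsilon T_0$ to the expected regret of a phase.

The random choices of each round can be sampled to total variation error $\epsilon/T_0$ in time $\mathrm{poly}(h,\Lambda)$, which adds at most $2\epsilon T_0$. Every complete or partial phase thus has expected regret at most $7\epsilon T_0$. It follows that $R_T\le14\epsilon T$ for all $T\ge T_0$.

A record and the round counter each take $O(\Lambda)$ bits, so CPA uses $O(h\Lambda^3)$ bits. For the accuracy $\epsilon$ in the theorem, run CPA with accuracy $1/\lceil14/\epsilon\rceil$ and with $h=\Theta(M/\Lambda^3)$. Then $\Lambda=\Theta(\lambda)$, the hypothesis on $M$ ensures $h\ge4K(b+\Lambda)$, and

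$$T_0=O\big(\lambda^7(N+N^2/M)/\epsilon^4\big).\qquad\square$$
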